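\documentclass[10pt, leqno]{article}
\usepackage{amssymb,amsmath}

\def\R{{\bf R}}
\def\Z{{\bf Z}}
\def\F{{\bf F}}
\def\Pr{{\bf Pr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand\proof{\noindent{\bf Proof. }}
\newcommand\QED{\begin{flushright}{\sc Q.E.D.}\end{flushright}}

\title{On long linear relations among random $\{\pm1\}$-vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand\refname{\centering\sc References}
\maketitle

\begin{abstract}
Draw $m+1\le n$ vectors independently and uniformly from $\{\pm1\}^n$, where $m\to\infty$. We prove that they form a circuit, that is, a minimal linearly dependent set, with probability
$$e^{o(n)}\max\left\{Z(m,n),\ 2^{-(n-m)n}\right\},\qquad Z(m,n)=\left(\frac{2}{\pi m}\right)^{n/2}e^{n\Psi(m/n)},$$
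where $\Psi$ is an explicit function. The two terms change places at $n-m=\frac12\log_2\frac{n}{4e}+o(1)$. If $n-m\ge\frac12\log_2\frac{n}{4e}$ and $m\le p\le n-1$, we also prove that $e^{o(n)}\binom pm2^nZ(m,n)$ is the probability that $p$ random vectors are linearly independent and a combination of exactly $m$ of them is a $\{\pm1\}$-vector. This shows how far the estimates of A.M.~Odlyzko and A.A.~Irmatov for that probability can be improved. For the remaining $O(\ln n)$ values of $m$ we find it only to within a factor $2^{n+o(n)}$.
\end{abstract}

\section{Introduction.}

Throughout, $v_1,v_2,\ldots$ are independent random vectors, uniform in $\{\pm1\}^n\subset\R^n$. The model of associative memory of I.~Kanter and H.~Sompolinsky \cite{KaSo} leads one to ask how often the span of $v_1,\ldots,v_p$ contains a vertex of the cube other than $\pm v_1,\ldots,\pm v_p$. G.~Kalai and N.~Linial conjectured that combinations of three vectors account for almost all of this probability. A.M.~Odlyzko \cite{Odl} proved this for $p\le n-10n/\ln n$, and J.~Kahn, J.~Koml\'os and E.~Szemer\'edi \cite{KKS} for $p\le n-C$. Recently X.~Xie \cite{Xie} showed that the probability is $O(n^{-99})$ for all $p\le n-1$.

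Odlyzko sorts the combinations by their length. Following \cite{Ir}, let $R_m(p,n)$ be the probability that $v_1,\ldots,v_p$ are linearly independent and that some combination of them with exactly $m$ nonzero coefficients lies in $\{\pm1\}^n$.

\begin{theorem}\label{thO}
{\rm (A.M.~Odlyzko \cite{Odl}; see also (3.9) in \cite{Ir})} For $3\le m\le p\le n-1$,
$$R_m(p,n)\le2^n\binom pm\binom nm\left[2^{-m}\binom m{\lfloor m/2\rfloor}\right]^{n-m}.$$
\end{theorem}

In Lemmas 3.1--3.3 of \cite{Ir}, A.A.~Irmatov deduces that $R_m(p,n)\le(5/8+o(1))^n$ for $5\le m\le n-7.36\,n/\log_2n$, and states that $R_m(p,n)=(1/2+o(1))^n$ for larger $m$. The last statement rests on Theorem 2.4 of \cite{Ir}, which is not correct. That theorem bounds by $n^22^{1-n}$ the probability that $n$ random vectors in $\{\pm1\}^{n+1}$ are linearly independent and span an additional vertex. But the sum of the first three is a vertex with probability $(3/4)^{n+1}$, while linear dependence has probability at most $(1/2+o(1))^n$ by \cite{Tik}. We use no results of \cite{Ir} in our proofs.

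We determine how far these estimates can be lowered. The question is closely tied to counting circuits of the cube. Let $C_m(n)$ be the probability that $v_1,\ldots,v_{m+1}$ form a {\it circuit}: they are linearly dependent, but any $m$ of them are independent. Since $v_{m+1}$ equals a given vertex with probability $2^{-n}$,
\begin{equation}\label{RC}
R_m(p,n)\le\binom pmR_m(m,n)\le\binom pm2^nC_m(n).
\end{equation}

For a finitely supported probability measure $\mu$ on $\Z\setminus\{0\}$, put $H(\mu)=-\sum_j\mu(j)\ln\mu(j)$ and $\sigma(\mu)^2=\sum_jj^2\mu(j)$. Define
\begin{equation}\label{Psi}
\Psi(\beta)=\sup_\mu\,\{\beta H(\mu)-\ln\sigma(\mu)\},\qquad
Z(m,n)=\left(\frac2{\pi m}\right)^{n/2}e^{n\Psi(m/n)}.
\end{equation}
Lemma \ref{lmPsi} expresses $\Psi$ through a theta function. It also shows that $\Psi$ is continuous and nondecreasing on $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=\frac12\ln(2\pi e)$. Write
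$$k=n-m,\qquad k_*=\frac12\log_2\frac n{4e}.$$
It follows that
\begin{equation}\label{Zrough}
(2m)^{-n/2}\le Z(m,n)\le(4e/m)^{n/2},
\end{equation}
\begin{equation}\label{Zend}
Z(m,n)=2^{-k_*n+o(n)}=\frac{2^{n+o(n)}}{\sqrt{n!}}\qquad\mbox{if }k=o(n).
\end{equation}

\begin{theorem}\label{thM}
{\bf (Main theorem)} Let $m=m(n)\to\infty$ and $m\le p=p(n)\le n-1$. Then
\begin{equation}\label{M1}
C_m(n)=e^{o(n)}\max\left\{Z(m,n),\,2^{-kn}\right\}.
\end{equation}
If $k\ge k_*$, then
\begin{equation}\label{M2}
R_m(p,n)=e^{o(n)}\binom pm2^nZ(m,n).
\end{equation}
If $1\le k<k_*$, then
\begin{equation}\label{M3}
2^{-kn-o(n)}\le R_m(p,n)\le2^{-(k-1)n+o(n)}.
\end{equation}
\end{theorem}

Thus, for $k\ge k_*$, the bound of Theorem \ref{thO} is too large by a factor $m^{m/2}e^{O(n)}$. For $k_*\le k=o(n)$ we get
$$R_m(p,n)=\frac{(4+o(1))^n}{\sqrt{n!}}.$$
This covers all but $O(\ln n)$ of the values of $m$ for which \cite{Ir} gives $(1/2+o(1))^n$. As an upper bound, $(1/2+o(1))^n$ is valid for $k\ge2$, is not sharp for $k\ge3$, and cannot be lowered for $k=1$. We do not close the gap in (\ref{M3}). In particular, we do not prove the Kalai--Linial conjecture for $p=n-1$.

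The two terms in (\ref{M1}) come from different kinds of circuits. The term $2^{-kn}$ is produced by repeated coordinates, and $Z(m,n)$ by relations with small integer coefficients. The change from one kind to the other is abrupt.

\begin{corollary}\label{cor}
Fix $\epsilon\in(0,1)$ and let $n/2\le m\le n-1$. Condition on $v_1,\ldots,v_{m+1}$ forming a circuit, with relation $\sum\alpha_iv_i=0$. With probability $1-o(1)$, the number of choices of signs for which $\sum\pm\alpha_i=0$ is at most $2^{6n^{2/3}}$ if $k\le k_*-\epsilon$, and at least $2^{(1-\epsilon)m}$ if $k\ge k_*+\epsilon$.
\end{corollary}

The case $k=1$ of (\ref{M1}) follows from K.~Tikhomirov's theorem \cite{Tik} on the singularity probability, since sharpened by X.~Hu, Z.~Song and X.~Wu \cite{HSW}. The case of bounded $k$ is close to the corank theorem of V.~Jain, A.~Sah and M.~Sawhney \cite{JSS}; see \cite{HKSS} for growing corank. At the other end, Theorem \ref{thO} gives the upper bound in (\ref{M2}) when $m\ln m=o(n)$. We know of no earlier determination of the rate between these extremes, or of the transition point.

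For the upper bound we count possible relations modulo a prime. Such counting appears in \cite{FJLS} and \cite{CMMM}. When the concentration probability is polynomially large, the factor $m^{-m/2}$ in the count is familiar from the inverse Littlewood--Offord theorem of H.~Nguyen and V.~Vu \cite{NV}. Here we need the exact exponential constant, for concentration probabilities down to $2^{-m+o(m)}$. We obtain it by fitting the size of the prime to the relation and applying Freiman's $2.4$-theorem to a level set in the sense of G.~Hal\'asz \cite{Hal}. Lemmas \ref{lmD} and \ref{lmF} adapt the random averaging of \cite{Tik}. The sampling of frequencies in Lemma \ref{lmB} is an idea of \cite{CMMM}.

\section{The function $\Psi$ and two constructions of long relations.}

We write $|b|$ for the Euclidean norm of a vector $b$. For $\tau>0$, let $\Theta(\tau)=\sum_{j\in\Z\setminus\{0\}}e^{-\pi\tau j^2}$. Comparison with an integral gives
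\begin{equation}\label{theta}
\tau^{-1/2}-2\le\Theta(\tau)\le\tau^{-1/2}.
\end{equation}

\begin{lemma}\label{lmPsi}
For $0<\beta\le1$,
\begin{equation}\label{dual}
\Psi(\beta)=\sup_{\tau>0}\left\{\tfrac12\ln(2\pi e\beta\tau)+\beta\ln\Theta(\tau)\right\}.
\end{equation}
The function $\Psi$ is continuous and nondecreasing on $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=\frac12\ln(2\pi e)$. If $1\le u\le N$ and $\mathcal B\subset(\Z\setminus\{0\})^u$ is finite and nonempty, then
\begin{equation}\label{lattice}
\sum_{b\in\mathcal B}|b|^{-N}\le(1+\ln|\mathcal B|)\,u^{-N/2}e^{N\Psi(u/N)}.
\end{equation}
\end{lemma}

\proof By the Gibbs variational principle, $\ln\Theta(\tau)=\sup_\mu\{H(\mu)-\pi\tau\sigma(\mu)^2\}$. Substitute this into the right side of (\ref{dual}) and maximize first over $\tau$. The maximum is at $\tau=1/(2\pi\beta\sigma(\mu)^2)$ and equals $\beta H(\mu)-\ln\sigma(\mu)$. This proves (\ref{dual}).

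The value of $\Psi(1)$ follows from (\ref{theta}). We have $\Psi(0)=0$ because the least value of $\sigma(\mu)$ is $1$. As a supremum of nondecreasing affine functions, $\Psi$ is nondecreasing, convex and lower semicontinuous. Being finite on $[0,1]$, it is continuous there.

Let $Y>0$ and $\tau=N/(2\pi Y)$. By (\ref{dual}) with $\beta=u/N$, the number of $b\in(\Z\setminus\{0\})^u$ with $|b|^2\le Y$ is at most
$$e^{\pi\tau Y}\Theta(\tau)^u\le(Y/u)^{N/2}e^{N\Psi(u/N)}.$$
Hence the $j$th shortest $b\in\mathcal B$ satisfies $|b|^{-N}\le j^{-1}u^{-N/2}e^{N\Psi(u/N)}$. Summing over $j$ gives (\ref{lattice}).
\QED

Below, the vectors $v_i$ are the rows of a random matrix with columns $X_1,\ldots,X_n$. Recall that a subspace of dimension $j$ contains at most $2^j$ vertices of the cube, since it projects injectively onto some $j$ coordinates.

\begin{lemma}\label{lmRep}
If $m\to\infty$ and $m\le p\le n-1$, then $C_m(n)\ge(1-o(1))2^{-kn}$ and $R_m(p,n)\ge(\frac14-o(1))2^{-kn}$.
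\end{lemma}

\proof A random $m\times m$ sign matrix is singular with exponentially small probability \cite{KKS}. So, with probability $1-o(1)$, all maximal minors of a random $(m+1)\times m$ sign matrix are nonzero. Append $k$ copies of the first column to such a matrix. The rows of the result form a circuit. Thus $C_m(n)\ge(1-o(1))2^{-k(m+1)}$.

The first $m$ rows of each of these circuits are counted by $R_m(m,n)$. A proportion $1-o(1)$ of all $m\times m$ sign matrices occur as their first $m$ columns. Hence $R_m(m,n)\ge(1-o(1))2^{-km}$. Adding $p-m$ random rows preserves independence with probability at least $\prod_{i\ge1}(1-2^{-i})>\frac14$.
\QED

\begin{theorem}\label{thL}
If $m\to\infty$ and $m\le p\le n-1$, then
$$R_m(p,n)\ge e^{-o(n)}\binom pm2^nZ(m,n).$$
\end{theorem}

\proof Passing to subsequences, we may assume that $m/n\to\beta$. Fix $\epsilon>0$ and a measure $\mu$ with $\beta H(\mu)-\ln\sigma>\Psi(\beta)-\epsilon$, where $\sigma=\sigma(\mu)$. After a small perturbation, $\mu(1)>0$. Let $K\ge2$ be an integer such that $\mu$ is supported in $[-K,K]$. Implied constants may depend on $\mu$ and $\epsilon$.

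Choose nonnegative integers $m_j=\mu(j)m+O(1)$, $1\le|j|\le K$, with $\sum m_j=m$ and $\sum jm_j$ odd. (The parity can be corrected by moving one unit from $m_1$ to $m_2$.) Let $\mathcal F$ consist of all $\alpha\in\Z^p$ with $m_j$ coordinates equal to $j$, for each $j$, and $p-m$ zero coordinates. Then
$$|\mathcal F|=\binom pme^{mH(\mu)+o(m)}.$$
For $\alpha\in\mathcal F$ and $X$ uniform in $\{\pm1\}^p$, Fourier inversion gives
\begin{equation}\label{llt}
r:=\Pr(\langle\alpha,X\rangle=\pm1)=\frac2\pi\int_{-\pi/2}^{\pi/2}\cos t\prod_i\cos(\alpha_it)\,dt\sim\sqrt{\frac8{\pi m\sigma^2}}.
\end{equation}
Here the integrand has period $\pi$ because $\sum\alpha_i$ is odd. On the interval of integration its absolute value is at most $e^{-m_1t^2/2}$. So the asymptotics follows by dominated convergence after rescaling $t$ by $\sqrt m$.

Let $E_\alpha$ be the event that $\sum\alpha_iv_i\in\{\pm1\}^n$, so that $\Pr(E_\alpha)=r^n$. Given $E_\alpha$, the columns are independent, and their common law $\nu$ is that of $X$ conditioned on $\langle\alpha,X\rangle=\pm1$.

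\medskip
{\it Step 1: given $E_\alpha$, the rank is $p$ with probability at least $m^{-O(1)}$.}
A subspace $W\subset\R^p$ of dimension $j<p$ satisfies $\nu(W)\le2^{j-p}/r$. We claim that also $\nu(W)\le1-2^{-K-2}$ for large $m$.

Take $\gamma\ne0$ orthogonal to $W$. If $\gamma$ is a multiple of $\alpha$, then $\nu(W)=0$. Suppose it is not. Let $I_1=\{i:\alpha_i=1\}$. The hyperplane $\alpha^\perp$ is spanned by the vectors $e_i-e_{i'}$ with $i,i'\in I_1$, together with the vectors
$$e_i-\mathrm{sgn}(\alpha_i)\sum_{i'\in I'}e_{i'},\qquad i\notin I_1,\quad I'\subset I_1,\quad|I'|=|\alpha_i|.$$
One of these vectors, say $z$, has $\langle\gamma,z\rangle\ne0$. It has at most $K+1$ nonzero coordinates, all equal to $\pm1$.

The asymptotics in (\ref{llt}) remains valid when the coordinates in the support of $z$ are deleted from $\alpha$, since their sum is even. So the vertices $x$ that agree with $z$ on its support have total $\nu$-measure at least $2^{-K-2}$. For each such $x$, the vertex $x-2z$ has the same $\nu$-measure as $x$, and at most one of the two lies in $W$. These pairs are disjoint, which proves the claim.

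Now expose $X_1,\ldots,X_p$ in turn. Use the claim in the last $\lceil\log_2(1/r)\rceil=O(\ln m)$ steps, and the bound $2^{j-p}/r$ before them. The columns are linearly independent with probability at least $\frac14\,2^{-O(\ln m)}$.

\medskip
{\it Step 2: the events $E_\alpha$ overlap little.}
Fix a small $\delta>0$, and let $\alpha,\alpha'\in\mathcal F$. Call a pair $(j,j')\ne(0,0)$ {\it frequent} if $(\alpha_i,\alpha'_i)=(j,j')$ for at least $\delta m$ indices $i$. Since $\mu(1)>0$ and $\delta$ is small, some pair $(1,\lambda)$ with $|\lambda|\le K$ is frequent. Say that $\alpha'$ is {\it close} to $\alpha$ if all frequent pairs are proportional. In that case $\alpha'$ differs from $\lambda\alpha$ in at most $(2K+1)^2\delta m$ places. So we can choose $\delta$ such that at most $e^{\epsilon n}$ vectors are close to any given $\alpha$.

Suppose that $\alpha'$ is not close to $\alpha$. Take two frequent pairs that are not proportional, and fix the coordinates of $X$ outside the two corresponding index sets. The values of $\langle\alpha,X\rangle$ and $\langle\alpha',X\rangle$ then determine the sum of the coordinates of $X$ over each set. Each of these two independent sums takes a given value with probability at most $(\delta m)^{-1/2}$. Hence
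$$\Pr(E_{\alpha'}\mid E_\alpha)\le\left(\frac4{\delta mr}\right)^n=\left(O(m^{-1/2})\right)^n.$$
As $|\mathcal F|\le(2K+1)^n$, the sum over all such $\alpha'$ is at most $e^{-n}$ for large $m$.

\medskip
Let $E'_\alpha$ be the event that $E_\alpha$ holds, the rank is $p$, and every $\alpha'$ for which $E_{\alpha'}$ holds is close to $\alpha$. By the two steps, $\Pr(E'_\alpha)\ge m^{-O(1)}r^n$, and no matrix belongs to more than $e^{\epsilon n}$ of these events. Therefore
$$R_m(p,n)\ge m^{-O(1)}e^{-\epsilon n}|\mathcal F|\,r^n\ge e^{-2\epsilon n-o(n)}\binom pm2^nZ(m,n).$$
Since $\epsilon$ is arbitrary, the theorem follows.
\QED

\section{Vectors over a prime field with many vanishing signed sums.}

In this section $s$ is a sufficiently large integer,
$$w=\lfloor s^{1/2}\rfloor,\qquad\ell=\lfloor s^{2/3}\rfloor,\qquad d=\lceil20s^{0.96}\rceil,$$
and $q$ is a prime with
\begin{equation}\label{qrange}
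s^3\le q\le2^{s-5\ell}.
\end{equation}
For $a\in\F_q^s$, let $\rho_q(a)$ be the probability that $\langle a,X\rangle=0$ in $\F_q$, where $X$ is uniform in $\{\pm1\}^s$.

\begin{theorem}\label{thS}
With at most $q^ss^{-3.505s}$ exceptions, every $a\in(\F_q\setminus\{0\})^s$ with $q\rho_q(a)\ge s^3$ has the following property. There are $\lambda\in\F_q\setminus\{0\}$, a set $I$ of $s-d$ indices, and a vector $b=(b_i)_{i\in I}$ of nonzero integers in $(-q/2,q/2)$, such that $a_i=\lambda b_i$ for $i\in I$ and
\begin{equation}\label{struct}
\rho_q(a)\le\left(1+\frac1s\right)\sqrt{\frac2\pi}\;\frac1{|b|}.
\end{equation}
\end{theorem}

For $x\in\F_q$, write $e(x)=\exp(2\pi ix/q)$, and let $\|x\|$ be the distance from $x/q$ to the nearest integer. Put
$$\Phi_a(\theta)=\Big(\sum_{i=1}^s\|\theta a_i\|^2\Big)^{1/2},\qquad B_a(r)=\{\theta\in\F_q:\Phi_a(\theta)\le r\}.$$
The set $B_a(r)$ is symmetric and contains $0$. By the triangle inequality, $B_a(r)+B_a(r)\subset B_a(2r)$. For a function $f$ on $\F_q$ and $c\in\F_q$, let $U_cf(x)=\frac12(f(x+c)+f(x-c))$.

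\begin{lemma}\label{lmD}
Let $f:\F_q\to[0,\infty)$ have mean value $\bar f$. Let $a_1,\ldots,a_u$ be independent and uniform in $\F_q$, where $\ell\le u\le s$. With probability at least $1-8^s2^{-w\ell}$,
$$\max\,U_{a_u}\cdots U_{a_1}f\le2^w\bar f+2^{\ell-u}\max f.$$
\end{lemma}

\proof Put $f_0=f$ and $f_j=U_{a_j}f_{j-1}$. All these functions have mean $\bar f$. A point $x_0$ and signs $\xi_1,\ldots,\xi_u$ define a path $x_j=x_{j-1}+\xi_ja_j$, along which
$$f_j(x_j)=\tfrac12f_{j-1}(x_{j-1})+\tfrac12f_{j-1}(x_{j-1}+2\xi_ja_j).$$
Call step $j$ {\it heavy} if $f_{j-1}(x_{j-1}+2\xi_ja_j)>2^w\bar f$. Given $a_1,\ldots,a_{j-1}$, this has probability at most $2^{-w}$ by Markov's inequality. Taking a union over $x_0$, the signs and the positions of the heavy steps, we see that some path has at least $\ell$ heavy steps with probability at most $q4^u2^{-w\ell}\le8^s2^{-w\ell}$.

Suppose that no path does. From any point $x_u$ build a path backwards, choosing as $x_{j-1}$ that point of $x_j\pm a_j$ at which $f_{j-1}$ is larger. The quantity $\max\{f_j(x_j)-2^w\bar f,0\}$ does not increase with $j$, and it is at least halved at each step that is not heavy. There are at least $u-\ell$ such steps.
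\QED

\begin{lemma}\label{lmF}
All but at most $2^{-w\ell/2}q^s$ vectors $a\in\F_q^s$ satisfy
\begin{equation}\label{four}
q\rho_q(a)\le1+\sum_{\theta\in B_a(s^{1/3})}e^{-\pi^2\Phi_a(\theta)^2/2}.
\end{equation}
\end{lemma}

\proof Let $a$ be uniform in $\F_q^s$. Let $f_0$ equal $q$ at $0$ and vanish elsewhere, and put $f_j=U_{a_j}f_{j-1}$. Then $f_s(0)=q\rho_q(a)$ and
$$f_j(x)=\sum_\theta\varphi_j(\theta)e(\theta x),\qquad\varphi_j(\theta)=\prod_{i\le j}\cos\frac{2\pi\theta a_i}q.$$
We expose the coordinates in three blocks, ending at $s_1=s-4\ell$, $s_2=s-2\ell$ and $s$.

\medskip
{\it First block.} By Lemma \ref{lmD} and (\ref{qrange}), $\max f_{s_1}\le2^{w+1}$ outside an event of probability $8^s2^{-w\ell}$. Since $f_{s_1}$ has mean $1$, Parseval's identity then gives $\sum_\theta\varphi_{s_1}(\theta)^2\le2^{w+1}$. So the symmetric set
$$S=\{\theta:|\varphi_{s_1}(\theta)|\ge2^{-3w}\}$$
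has at most $2^{7w+1}$ elements.

\medskip
{\it Second block.} The sums $W_j=\sum_{\theta\notin S}\varphi_j(\theta)^2$ do not increase with $j$. For $j>s_1$,
$$W_j=\tfrac12(W_{j-1}+Y_j),\qquad Y_j=\sum_{\theta\notin S}\varphi_{j-1}(\theta)^2e(2\theta a_j).$$
Given the earlier coordinates, the mean of $Y_j^2$ is $\sum_{\theta\notin S}\varphi_{j-1}(\theta)^4\le2^{-6w}W_{j-1}$. Call $j$ {\it bad} if $W_{j-1}\ge2^{-5w}$ and $W_j>\frac34W_{j-1}$. This requires $Y_j>W_{j-1}/2$, so its conditional probability is at most $2^{2-w}$. Outside an event of probability $2^{4\ell-w\ell}$, fewer than $\ell$ of the $2\ell$ indices in this block are bad. In that case
$$W_{s_2}\le\max\{2^{-5w},(3/4)^\ell2^{w+1}\}=2^{-5w}.$$

{\it Third block.} Let $g(x)=\sum_{\theta\notin S}\varphi_{s_2}(\theta)e(\theta x)$. The mean of $|g|$ is at most $W_{s_2}^{1/2}\le2^{-5w/2}$. Also $\max|g|\le\max f_{s_2}+|S|\le2^{8w}$. Apply Lemma \ref{lmD} to $|g|$ with $u=2\ell$. Outside an event of probability $8^s2^{-w\ell}$,
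$$\Big|\sum_{\theta\notin S}\varphi_s(\theta)\Big|=|U_{a_s}\cdots U_{a_{s_2+1}}g(0)|\le2^{-3w/2}+2^{8w-\ell}\le\frac12.$$

Thus $q\rho_q(a)\le\frac12+\sum_{\theta\in S}|\varphi_s(\theta)|$. Since $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, we have $|\varphi_s(\theta)|\le e^{-\pi^2\Phi_a(2\theta)^2/2}$. The terms with $\Phi_a(2\theta)>s^{1/3}$ contribute at most $|S|e^{-s^{2/3}}\le\frac12$. As $\theta\mapsto2\theta$ is a bijection, (\ref{four}) follows. The three excluded events have total probability at most $2^{-w\ell/2}$, because $w\ell\sim s^{7/6}$.
\QED

\begin{lemma}\label{lmB}
At most $q^ss^{-3.508s}$ vectors $a\in\F_q^s$ satisfy $|B_a(s^{0.48})|\ge s^{3.51}$.
\end{lemma}

\proof For such an $a$, take $T\subset B_a(s^{0.48})$ with $|T|=\lceil s^{3.51}\rceil$. Put $L=\lfloor s^{0.01}\rfloor$. For $x\in\F_q$, let $g(x)$ be the proportion of $\theta\in T$ with $\|\theta x\|\le1/(2L)$.

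The Fej\'er kernel
$$\Big|\frac1L\sum_{h=0}^{L-1}e(hy)\Big|^2=\sum_{|h|<L}c_he(hy)$$
has $c_h\ge0$, $\sum c_h=1$ and $c_0=1/L$. It is at least $4/\pi^2>1/3$ when $\|y\|\le1/(2L)$. Hence $g(x)\le3/L+3G(x)$, where
$$G(x)=\sum_{0<|h|<L}c_h\,\frac1{|T|}\sum_{\theta\in T}e(h\theta x).$$
Parseval's identity for each $h$ and the triangle inequality give $\sum_xG(x)^2\le q/|T|$. If $g(x)>6/L$, then $g(x)\le6G(x)$. Since $g\le1$,
$$\sum_xg(x)^{400}\le q(6/L)^{400}+36q/|T|\le37qs^{-3.51}.$$
The left side is the expected size of the set
$$\Lambda=\{x:\|\theta_jx\|\le1/(2L)\mbox{ for }1\le j\le400\}$$
when $\theta_1,\ldots,\theta_{400}$ are independent and uniform in $T$. Fix a choice with $|\Lambda|\le37qs^{-3.51}$. The number of indices $i$ with $a_i\notin\Lambda$ is at most $4L^2\sum_j\Phi_a(\theta_j)^2\le1600s^{0.98}$.

To specify $a$, choose the $\theta_j$, then the set of these indices, and then the coordinates. Since $q\le2^s$, the number of possibilities is at most
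$$q^{400}\,2^s\,q^s\,(37s^{-3.51})^{s-1600s^{0.98}}\le q^ss^{-3.51s}e^{O(s)}\le q^ss^{-3.508s}.$$
\QED

We also use Freiman's $2.4$-theorem (see \cite[Theorem 2.11]{Nat}): {\it if $q$ is prime, $B\subset\F_q$, $|B|<q/35$ and $|B+B|\le2.4|B|-3$, then $B$ lies in an arithmetic progression with at most $|B+B|-|B|+1$ terms.}

\bigskip
\noindent{\bf Proof of Theorem \ref{thS}.} Discard the exceptions to Lemma \ref{lmF} and the vectors counted in Lemma \ref{lmB}. Together they number at most $q^ss^{-3.505s}$. Let $a$ be a remaining vector with no zero coordinate and $q\rho_q(a)\ge s^3$. The sum in (\ref{four}) has fewer than $s^{3.51}$ terms, so those with $\Phi_a(\theta)>\ln s$ contribute at most $1$. Thus
\begin{equation}\label{four2}
s^3\le q\rho_q(a)\le2+\sum_{\theta\in B_a(\ln s)}e^{-\pi^2\Phi_a(\theta)^2/2}.
\end{equation}
In particular, $|B_a(\ln s)|\ge s^3-2$.

Between $\ln s$ and $s^{0.48}$ the radius can be doubled $(0.48+o(1))\log_2s$ times, while $|B_a(\cdot)|$ grows by a factor of at most $2s^{0.51}$. Since $0.48\log_22.1>0.513$, there is $r\in[\ln s,\frac12s^{0.48}]$ with $|B_a(2r)|\le2.1|B_a(r)|$. Put $B=B_a(r)$. Then $|B+B|\le2.1|B|\le2.4|B|-3$.

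For each $\theta\in B$, at least $s/2$ indices $i$ satisfy $\|\theta a_i\|\le1/200$, because $r^2=o(s)$. For each $i$ this inequality has at most $q/100+1$ solutions $\theta$, because $a_i\ne0$. Hence $|B|\le q/50+2<q/35$.

By Freiman's theorem, $B$ lies in a progression with at most $1.1|B|+1<q/2$ terms. Let $\theta_0\ne0$ be its difference. As $B$ is symmetric and contains $0$, there is an integer $J$ with
$$B\subset\{j\theta_0:|j|\le J\},\qquad2J+1\le1.1|B|+1.$$
The set $B'=\{j:|j|\le J,\ j\theta_0\in B\}$ therefore omits at most $(2J+1)/8$ integers of $[-J,J]$.

Let $b_i$ be the integer in $(-q/2,q/2)$ that represents $\theta_0a_i$, and let $\lambda=\theta_0^{-1}$. Then $b_i\ne0$ and $a_i=\lambda b_i$. Suppose that $|b_i|>q/(2J)$, and put $y=b_i/q$. Then $|\sum_{|j|\le J}\cos2\pi jy|\le1/|\sin\pi y|\le J$, and so
$$2\pi^2\sum_{\theta\in B}\|\theta a_i\|^2\ge\sum_{j\in B'}(1-\cos2\pi jy)\ge(2J+1)-J-\frac{2J+1}4\ge\frac{|B|}4.$$
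On the other hand, $\sum_{\theta\in B}\Phi_a(\theta)^2\le r^2|B|$. Hence there are at most $8\pi^2r^2\le d$ such indices $i$.

Choose a set $I$ of $s-d$ indices with $|b_i|\le q/(2J)$, and put $b=(b_i)_{i\in I}$. For $i\in I$ and $|j|\le J$ we have $\|j\theta_0a_i\|=|jb_i|/q$. Thus $\Phi_a(j\theta_0)\ge|j||b|/q$. Since $B_a(\ln s)\subset B$, (\ref{four2}) and (\ref{theta}) give
$$q\rho_q(a)\le3+\Theta\left(\frac{\pi|b|^2}{2q^2}\right)\le3+\sqrt{\frac2\pi}\;\frac q{|b|}.$$
As $q\rho_q(a)\ge s^3$, this implies (\ref{struct}).
\QED

\section{Proof of the Main Theorem.}

Let $s=m+1\le n$, with $\ell$ and $d$ as in Section 3. Let $\mathcal C$ be the event that $v_1,\ldots,v_s$ form a circuit. Equivalently, the columns $X_1,\ldots,X_n\in\{\pm1\}^s$ span a hyperplane $\alpha^\perp$, where $\alpha$ has no zero coordinate. We take $\alpha$ to be a primitive integer vector. By Cramer's rule and Hadamard's inequality, $\sum|\alpha_i|\le s^s$.

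Put $\rho(\alpha)=\Pr(\langle\alpha,X\rangle=0)$, where $X$ is uniform in $\{\pm1\}^s$ and $\alpha$ is held fixed. The Erd\H{o}s--Littlewood--Offord inequality \cite{Erd} gives
\begin{equation}\label{elo}
\rho(\alpha)\le\rho_1:=2^{-s}\binom s{\lfloor s/2\rfloor}\sim\sqrt{\frac2{\pi m}}.
\end{equation}
We split $\mathcal C$ into two cases, according to whether $\rho(\alpha)$ reaches
$$\rho_0=2^{-s+6\ell}.$$

\subsection{Case 1: $\rho(\alpha)\ge\rho_0$.}

\begin{lemma}\label{lm1}
If $m\to\infty$ and $m\le n-1$, then
$$\Pr(\mathcal C,\ \rho(\alpha)\ge\rho_0)\le e^{o(n)}Z(m,n).$$
\end{lemma}

\proof At most $s$ intervals $[\rho,2\rho)$ with $\rho_0\le\rho\le1$ cover the possible values of $\rho(\alpha)$. It suffices to treat one of them. Put $Q=s^3/\rho$, and choose $q$ uniformly among the primes in $[Q,2Q]$. There are at least $Q/(2\ln Q)$ of them, and all satisfy (\ref{qrange}). A nonzero integer of absolute value at most $s^s$ has at most $s\ln s/\ln Q$ such prime divisors. So $q$ divides it with probability at most $2\rho s^{-2}\ln s$.

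Fix a possible $\alpha$ with $\rho\le\rho(\alpha)<2\rho$, and apply this to the numbers $\alpha_i$ and to the nonzero values of $\langle\alpha,X\rangle$. With probability $1-o(1)$ the prime $q$ divides no $\alpha_i$. The nonnegative quantity $\rho_q(\alpha)-\rho(\alpha)$ has mean at most $2\rho s^{-2}\ln s$, so it is at most $\rho/s$ with probability $1-o(1)$. Hence, for at least half of the primes, $\alpha\bmod q$ belongs to
$$\mathcal A_q=\left\{a\in(\F_q\setminus\{0\})^s:\ s^3\le q\rho_q(a)\le5s^3,\ \ \rho_q(a)\le(1+1/s)\rho_1\right\}.$$
This set is invariant under multiplication by nonzero scalars. A given $a$ is orthogonal to all the columns modulo $q$ with probability $\rho_q(a)^n$. Averaging over $q$, we obtain
\begin{equation}\label{modq}
\Pr(\mathcal C,\ \rho\le\rho(\alpha)<2\rho)\le2\max_q\frac1{q-1}\sum_{a\in\mathcal A_q}\rho_q(a)^n.
\end{equation}

The exceptional vectors of Theorem \ref{thS} contribute to the sum at most
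$$q^ss^{-3.505s}\left(\frac{5s^3}q\right)^s\big((1+1/s)\rho_1\big)^{n-s}\le\big((1+1/s)\rho_1\big)^n\le e^{o(n)}Z(m,n).$$
Here we used $5s^{-0.505}\le\rho_1$, (\ref{elo}) and $\Psi\ge0$.

Every other $a\in\mathcal A_q$ is determined by $\lambda$, $I$, $b$ and its $d$ coordinates outside $I$. Put $N=n-d$ and $u=s-d\le N$. Bound $d$ of the $n$ factors $\rho_q(a)$ by $5s^3/q$, and the remaining $N$ by (\ref{struct}). The $q-1$ choices of $\lambda$ cancel the denominator in (\ref{modq}). So these vectors contribute to its right side at most
$$2\binom sdq^d\left(\frac{5s^3}q\right)^d\left(1+\frac1s\right)^N\left(\frac2\pi\right)^{N/2}\sum_b|b|^{-N}.$$
The sum runs over at most $q^s\le2^{s^2}$ vectors of $(\Z\setminus\{0\})^u$. We have $d\ln s=o(s)$, $u/m\to1$ and $u/N-m/n\to0$. By (\ref{lattice}) and the continuity of $\Psi$, the last expression is at most
$$e^{o(n)}\left(\frac2{\pi u}\right)^{N/2}e^{N\Psi(u/N)}=e^{o(n)}Z(m,n).$$
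All these estimates are uniform in $\rho$ and $q$.
\QED

\subsection{Case 2: $\rho(\alpha)<\rho_0$.}

\begin{lemma}\label{lm2}
Let $m\to\infty$ and $m\le n-1$. For large $n$,
$$\Pr(\mathcal C,\ \rho(\alpha)<\rho_0)\le
\begin{cases}
2^{-kn+o(n)}&\mbox{if }k\le2\log_2n,\\
e^{-n}Z(m,n)&\mbox{if }k>2\log_2n.
\end{cases}$$
\end{lemma}

\proof We argue as in \cite{Odl} and \cite[Lemma 2]{KKS}. Some $m$ columns form a basis of $\alpha^\perp$, and so determine $\alpha$ up to sign. The other $k$ columns must be orthogonal to $\alpha$. The probability is therefore at most $\binom nk\rho_0^k$.

If $k\le2\log_2n$, this is $2^{-kn+O(n^{2/3}\ln n)}$. If $k>2\log_2n$, then $mk\ge n\log_2m$, as one sees by treating $m\ge n/2$ and $k\ge n/2$ separately. Since $\rho_0\le2^{-0.9m}$, the probability is at most $2^nm^{-0.9n}$. Now apply (\ref{Zrough}).
\QED

We can now prove Theorem \ref{thM}. Lemmas \ref{lm1} and \ref{lm2} give the upper bound in (\ref{M1}). The lower bound follows from Lemma \ref{lmRep}, and from Theorem \ref{thL} with $p=m$ together with (\ref{RC}).

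Suppose that $k\ge k_*$. Then $2^{-kn}\le e^{o(n)}Z(m,n)$: this follows from (\ref{Zend}) if $k\le\log_2n$, and from (\ref{Zrough}) otherwise. So (\ref{M2}) follows from (\ref{RC}), (\ref{M1}) and Theorem \ref{thL}.

Suppose that $k<k_*$. Then $\binom pm\le n^k=e^{o(n)}$, and $Z(m,n)\le2^{-kn+o(n)}$ by (\ref{Zend}). So (\ref{M3}) follows from (\ref{RC}), (\ref{M1}) and Lemma \ref{lmRep}.
\QED

\noindent{\bf Proof of Corollary \ref{cor}.} The number in question is $2^s\rho(\alpha)$. If $k\le k_*-\epsilon$, then Lemma \ref{lm1}, (\ref{Zend}) and (\ref{M1}) give $\Pr(\rho(\alpha)\ge\rho_0\mid\mathcal C)\le2^{-\epsilon n+o(n)}$. This proves the first assertion.

Let $k\ge k_*+\epsilon$. By Lemma \ref{lm2}, (\ref{Zend}) and (\ref{M1}), $\Pr(\rho(\alpha)<\rho_0\mid\mathcal C)=o(1)$. On $\mathcal C$, some $s$ columns span $\alpha^\perp$, and the remaining $k-1$ columns are orthogonal to $\alpha$. Apply Lemma \ref{lm1}, with $s$ in place of $n$, to those $s$ columns. Using (\ref{Zrough}), we get
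\begin{align*}
\Pr(\mathcal C,\ \rho_0\le\rho(\alpha)\le2^{-\epsilon m})
&\le\binom nse^{o(s)}Z(m,s)\,2^{-\epsilon m(k-1)}\\
&\le e^{O(n)}\left(\sqrt m\,2^{-\epsilon m}\right)^{k-1}Z(m,n).
\end{align*}
Since $m\ge n/2$ and $k\to\infty$, this is $o(C_m(n))$.
\QED

\end{document}
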